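# UPWARD FUNCTIONS, MIXED STRATEGIES AND A LOG LOG CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the functions $f:X\times Y\to[0,1]$ that are upward on $Y$ with a given nondecreasing modulus $\delta$, where $0<\delta(\varepsilon)\le\varepsilon/4$. We prove that a small upper value in mixed strategies forces a small upper value in pure strategies, uniformly in this class, if and only if $\int_0^1\log\log(1/\delta(\varepsilon))\,d\varepsilon<\infty$. When the integral converges, we obtain a minimax theorem in mixed strategies for compactly locally upward functions with compact level sets on a completely regular space $X$. No concavity on $X$ is assumed.

## 1. Introduction

Throughout, $X$ and $Y$ are nonempty sets and $f$ maps $X\times Y$ into $[0,1]$. Put $U^r(y)=\{x\in X: f(x,y)\ge r\}$. The upper values of $f$ in pure and in mixed strategies are

$$v(f)=\inf_Y\sup_X f(x,y),\qquad w(f)=\inf_q\sup_X\sum_{y}q(y)f(x,y),$$

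where $q$ runs over the finitely supported probabilities on $Y$. Clearly $w(f)\le v(f)$.

We recall three convexity conditions on $Y$, in order of increasing generality. Each asks that for any $y_1,y_2\in Y$ there be $y_0\in Y$ satisfying an inequality on $X$. We write $f_i=f(\cdot,y_i)$.

(K) $f$ is *convexlike* [3, 7]: $f_0\le(f_1+f_2)/2$.

(T) $f$ is *$t$-convex* [4, 10], for a fixed $t\in(0,1)$: $f_0\le t\max\{f_1,f_2\}+(1-t)\min\{f_1,f_2\}$.

(U) $f$ is *upward* [13]: to each $\varepsilon>0$ there corresponds $\delta(\varepsilon)>0$, independent of $y_1,y_2$, such that $y_0$ can be chosen with $f_0\le\max\{f_1,f_2\}$ everywhere and $f_0\le\max\{f_1,f_2\}-\delta(\varepsilon)$ wherever $|f_1-f_2|\ge\varepsilon$.

Condition (K) has a consequence that needs no hypothesis on $X$. It gives $v(f)=w(f)$, so the minimizer gains nothing by randomizing. This is why separation arguments apply to convexlike functions. For later results in that line, see Stefanescu [15] and Bachir [2].

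Condition (U) has instead been used together with a concavity or connectedness condition on $X$, as in Simons [13, 14]. Lin and Cheng [9, Theorem 1] proved the minimax equality when the upper level sets are compact, $f$ is compactly locally upward on $Y$, and $f$ is finitely weakly downward on $X$. Their hypothesis on $X$ involves no modulus, while their hypothesis on $Y$ does. The modulus serves only to stop a descent after finitely many steps, so its size plays no part.

This suggests the following question. *What does the upward hypothesis give when the hypothesis on $X$ is dropped, and does the size of $\delta$ matter then?*

The size does matter, and there is an exact threshold. For a modulus normalized as in Section 2, the threshold is

$$\int_0^1\log\log\frac1{\delta(\varepsilon)}\,d\varepsilon<\infty. \tag{L}$$

If (L) holds, then $v(f)$ tends to $0$ with $w(f)$, at a rate that depends on $\delta$ alone. If (L) fails, there are upward functions with modulus $\delta$ and finite $X$ for which $w(f)$ is arbitrarily close to $0$ and $v(f)$ is arbitrarily close to $1$ (Theorems 1 and 3 and Corollary 2). For a family of moduli near the threshold we find the exact order of the rate (Corollary 3).

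Theorem 2 treats compactly locally upward functions satisfying (L), with $X$ completely regular and $U^r(y)$ compact for $r>0$. It gives a single probability $\mu$ on $X$ such that

$$\inf_Y\sup_X f(x,y)=\lim_{p\to\infty}\ \inf_Y\|f(\cdot,y)\|_{L^p(\mu)}. \tag{$*$}$$

Every $t$-convex function has a linear modulus, so (L) covers (T).

The integral in (L) is the one in Levinson's log log theorem on analytic functions [8], although we use no function theory. The proof of Theorem 1 follows the method of amplification by random formulas of Valiant [16] and of Ajtai and Ben-Or [1]. The passage to a measure in Theorem 2 is the argument behind Kelley's intersection numbers [6]. The main step is Lemma 4, a lower bound that holds for every way of iterating one upward operation.

## 2. Preliminaries

DEFINITION. A *modulus* is a nondecreasing function $\delta$ on $(0,1]$ with $0<\delta(\varepsilon)\le\varepsilon/4$.

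(U$_\delta$) $f$ is *$\delta$-upward* on $Y$ if for all $\varepsilon\in(0,1]$ and $y_1,y_2\in Y$ there is $y_0\in Y$ such that

$$f(x,y_0)\le\max\{f(x,y_1),f(x,y_2)\} \tag{A}$$

for all $x\in X$, and

$$f(x,y_0)\le\max\{f(x,y_1),f(x,y_2)\}-\delta(\varepsilon) \tag{B}$$

for all $x\in X$ with $|f(x,y_1)-f(x,y_2)|\ge\varepsilon$.

(CLU$_\delta$) Let $X$ be a topological space. $f$ is *compactly locally $\delta$-upward* on $Y$ (compare [9]) if for all $\varepsilon\in(0,1]$, $y_1,y_2\in Y$ and compact $K\subset X$ there is $y_0\in Y$ such that (A) holds for all $x\in X$, and (B) holds for all $x\in K$ with $|f(x,y_1)-f(x,y_2)|\ge\varepsilon$.

Decreasing the numbers $\delta(\varepsilon)$ in (U) shows that every upward function is $\delta$-upward for some modulus.

Fix a modulus $\delta$. For $n\ge1$ put $N_n=2^{2^n}$, so that $N_{n+1}=N_n^2$. Let $\varepsilon_n$ be the length of the interval $\{\varepsilon\in(0,1]:\delta(\varepsilon)<1/N_n\}$, and let

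$$R_n=\sum_{j\ge n}\varepsilon_j\in(0,\infty].$$

The numbers $\varepsilon_n$ decrease to $0$, they satisfy $\varepsilon_n\ge4/N_n$, and

$$\delta(\varepsilon)<1/N_n\ \text{ if } 0<\varepsilon<\varepsilon_n,\qquad \delta(\varepsilon)\ge1/N_n\ \text{ if }\varepsilon_n<\varepsilon\le1. \tag{1}$$

LEMMA 1. *Condition* (L) *holds if and only if $R_1<\infty$.*

PROOF. The number of $n\ge1$ with $\delta(\varepsilon)<1/N_n$ differs from $\log_2\log_2(1/\delta(\varepsilon))$ by at most $1$. The integral of this number over $(0,1]$ is $R_1$. $\square$

LEMMA 2. *Let $f$ be $\delta$-upward on $Y$. Let $\varepsilon\in(0,1]$ and let $N$ be a positive integer with $\delta(\varepsilon)\ge1/N$. For any $y_1,\dots,y_{8^N}\in Y$ there is $y\in Y$ with the following property: if $x\in X$, $h\ge0$ and $f(x,y)>h+\varepsilon$, then $f(x,y_i)>h$ for at least $2N$ indices $i$.*

PROOF. Place the $y_i$ at the leaves of the complete binary tree of depth $3N$. At each inner node place an element obtained from its two children by (U$_\delta$) with the given $\varepsilon$. Let $y$ be the element at the root.

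Suppose $f(x,y)>h+\varepsilon$. Descend from the root, always moving to a child at which $f(x,\cdot)$ is largest. By (A), the values on this path do not decrease, so they all exceed $h+\varepsilon$.

If the child not chosen at some step has value at most $h$, then (B) shows that the value on the path rises by at least $1/N$ at that step. This can happen at most $N$ times. Hence at least $2N$ of the children not chosen have value greater than $h$. Their subtrees are disjoint, and by (A) each contains a leaf with value greater than $h$. $\square$

The rest of this section prepares the converse. We first replace $\delta$ by a monotone operation.

LEMMA 3. *There is a nondecreasing function $g$ on $[0,1]$ such that*

$$0\le g(d)\le d/3,\qquad g(d)\ge\delta(d)\ \ (0<d\le1),\qquad g(d)\le\delta(4d)\ \ (0<d\le1/4),$$

*and such that*

$$M(s,t)=\max\{s,t\}-g(|s-t|)$$

*is continuous on $[0,1]^2$, nondecreasing in each variable, and at least $\min\{s,t\}$.*

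PROOF. Put

$$g(d)=\sup_{0<s\le1}\big(\delta(s)-\tfrac13(s-d)^+\big)^+.$$

This function is nondecreasing, is Lipschitz with constant $1/3$, and majorizes $\delta$. Since $\delta(s)\le s/4$, we have $g(0)=0$. If $s>4d$, then $(s-d)/3>s/4\ge\delta(s)$. So only $s\le4d$ contributes to the supremum, and $g(d)\le\delta(4d)$. The properties of $M$ follow from the monotonicity of $g$ and its Lipschitz bound. $\square$

Fix $\beta\in(0,1)$. Let $P$ be the product probability on $\{0,1\}^m$ under which each coordinate equals $1$ with probability $\beta$. An event is *increasing* if its indicator is nondecreasing in each coordinate. We shall use Harris's inequality [5]: for increasing events $A_1,\dots,A_k$,

$$P(A_1\cap\dots\cap A_k)\ge P(A_1)\cdots P(A_k).$$

A *formula* is a finite rooted tree in which every inner node has two children and every leaf has a label in $\{1,\dots,m\}$. Labels may be repeated. To each node $a$ we attach a function $Z_a:\{0,1\}^m\to[0,1]$. At a leaf with label $i$ we put $Z_a(x)=x_i$. At a node with children $b,c$ we put $Z_a=M(Z_b,Z_c)$. By Lemma 3, each event $\{Z_a\ge h\}$ is increasing.

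A *branch* $\gamma$ is a path from the root to a leaf. If it has $k$ edges, put $\pi(\gamma)=2^{-k}$. This defines a probability on the branches. A *side node* of $\gamma$ is a node that is not on $\gamma$ but whose parent is. For $0\le h\le1$, let $E_h(\gamma)$ be the event that the leaf of $\gamma$ has value $1$ and every side node of $\gamma$ has value at least $h$. Since $M(s,t)\ge\min\{s,t\}$,

$$Z_a\ge h\ \text{ on } E_h(\gamma)\quad\text{for every node $a$ on $\gamma$.} \tag{2}$$

Let $Q(h,T)$ denote the following assertion: *for every $m$ and every formula,*

$$\sum_\gamma\pi(\gamma)P\big(E_h(\gamma)\big)\ge2^{-T}.$$

In particular, $Q(0,T)$ holds whenever $2^{-T}\le\beta$.

LEMMA 4. *Let $T\ge6$ be an integer. Let $h\ge0$ and $\varepsilon>0$ satisfy $h+2\varepsilon\le1$ and*

$$2(T+2)\,g(2\varepsilon)\le\varepsilon. \tag{3}$$

*Then $Q(h,T)$ implies $Q(h+\varepsilon,8T^2)$.*

PROOF. Fix a formula. Call a node $a$ *low* at $x$ if $Z_a(x)<h+\varepsilon$.

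(a) Put $\lambda=(T+2)/\varepsilon$ and $\varphi(t)=2^{\lambda\min\{t-h-2\varepsilon,\,0\}}$. We claim that

$$\varphi\big(M(s,t)\big)\ge\tfrac12\big(\varphi(s)+\varphi(t)\big)\qquad\text{for } s,t\in[h,1]. \tag{4}$$

Truncating $s$ and $t$ at $h+2\varepsilon$ leaves the right side unchanged and does not increase the left side. So we may assume $h\le t\le s\le h+2\varepsilon$. Let $\theta=2^{-\lambda g(s-t)}$. By (3), $2^{-1/2}\le\theta\le1$. We have $\varphi(M(s,t))=\theta\varphi(s)$. Since $s-t\ge3g(s-t)$, we also have $\varphi(t)\le\theta^3\varphi(s)$. Now (4) follows from

$$2\theta-1-\theta^3=(1-\theta)(\theta^2+\theta-1)\ge0.$$

Regard the subtree rooted at a node $a$ as a formula. Let $G_a(x)$ be the probability, for the measure $\pi$ of that formula, of the set of its branches $\gamma$ with $x\in E_h(\gamma)$. We show by induction from the leaves that $G_a(x)\le\varphi(Z_a(x))$.

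At a leaf, either $G_a(x)=0$, or $Z_a(x)=1$ and both sides equal $1$. Let $a$ have children $b,c$, and suppose $G_a(x)>0$. By (2) and the definition of $E_h$, both $Z_b(x)$ and $Z_c(x)$ are at least $h$. Hence $G_a(x)=\frac12(G_b(x)+G_c(x))$, and (4) completes the induction. In particular,

$$G_a(x)\le2^{-\lambda\varepsilon}=2^{-T-2}\quad\text{if $a$ is low at $x$.} \tag{5}$$

(b) Fix $x$. Consider the branches $\gamma$ that contain a low node and satisfy $x\in E_h(\gamma)$. Classify them by their first low node. By (5), their total probability is at most $2^{-T-2}$.

Next consider the random walk that starts at the root, moves to a uniformly chosen child among those that are not low, and stops if there is none. If a branch $\gamma$ contains no low node and has exactly $k$ low side nodes, the walk follows $\gamma$ with probability $2^k\pi(\gamma)$. So the branches of this kind with $k\ge T+2$ have total $\pi$-probability at most $2^{-T-2}$.

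Let $F(\gamma)$ be the set of $x$ at which $\gamma$ contains no low node and has at most $T+1$ low side nodes. Integrating the last two estimates over $x$ and using $Q(h,T)$, we get

$$\sum_\gamma\pi(\gamma)P\big(F(\gamma)\big)\ge2^{-T}-2\cdot2^{-T-2}=2^{-T-1}. \tag{6}$$

The root is not low at any point of any $F(\gamma)$. Moreover, (6) holds for every formula, and hence for every subtree. Therefore

$$P(Z_a\ge h+\varepsilon)\ge2^{-T-1}\quad\text{for every node } a. \tag{7}$$

(c) Let $\Gamma$ be the set of branches with $P(F(\gamma))\ge2^{-T-2}$. By (6), $\pi(\Gamma)\ge2^{-T-2}$. Fix $\gamma\in\Gamma$ and give each side node $a$ of $\gamma$ the weight

$$P\big(Z_a<h+\varepsilon\mid F(\gamma)\big).$$

By the definition of $F(\gamma)$, these weights have sum at most $T+1$.

Start with the partition of the side nodes into singletons. As long as two classes both have weight at most $1/4$, merge them. At the end, all classes except possibly one have weight greater than $1/4$, so there are at most $4T+4$ classes. Each class is a singleton or has weight at most $1/2$.

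For a class $C$, let $A_C$ be the increasing event that no node of $C$ is low. If $C$ is a singleton, (7) applies. If $C$ has weight at most $1/2$, then $P(A_C)\ge\frac12P(F(\gamma))$. In both cases $P(A_C)\ge2^{-T-3}$.

The event that the leaf of $\gamma$ has value $1$ is also increasing. It contains $F(\gamma)$, so it satisfies the same bound. Its intersection with all the $A_C$ is $E_{h+\varepsilon}(\gamma)$. By Harris's inequality,

$$P\big(E_{h+\varepsilon}(\gamma)\big)\ge2^{-(T+3)(4T+5)}\qquad(\gamma\in\Gamma).$$

Summing over $\Gamma$ and using $T\ge6$, we obtain

$$\sum_\gamma\pi(\gamma)P\big(E_{h+\varepsilon}(\gamma)\big)\ge2^{-(T+3)(4T+6)}\ge2^{-8T^2}.\qquad\square$$

## 3. Main results

THEOREM 1. *Let $f:X\times Y\to[0,1]$ be $\delta$-upward on $Y$, and let $r\ge0$ and $n\ge1$. Suppose that some finitely supported probability $q$ on $Y$ satisfies*

$$q\{y: f(x,y)>r\}\le64^{-N_n}\quad\text{for all } x\in X.$$

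*Then $\inf_Y\sup_X f(x,y)\le r+R_n$.*

PROOF. We may assume $R_n<1$. Let $0<\eta<1-R_n$. Choose $\varepsilon_j'>\varepsilon_j$ for $j\ge n$ with $\sum_{j\ge n}\varepsilon'_j<R_n+\eta$. By (1), $\delta(\varepsilon_j')\ge1/N_j$.

Let $B$ be the support of $q$, and put $S_x=\{b\in B: f(x,b)>r\}$. A *word of level $n$* is an element of $B$. For $j\ge n$, a *word of level $j+1$* is a sequence of $8^{N_j}$ words of level $j$.

To each word $W$ we assign $y_W\in Y$. At level $n$ we take $y_W=W$. At level $j+1$ we apply Lemma 2, with $\varepsilon_j'$ and $N_j$, to the elements assigned to the entries of $W$.

Let $S\subset B$. A word of level $n$ is *$S$-bad* if it belongs to $S$. A word of level $j+1$ is *$S$-bad* if at least $2N_j$ of its entries are $S$-bad. By Lemma 2 and induction, a word $W$ of level $k$ that is not $S_x$-bad satisfies

$$f(x,y_W)\le r+\sum_{n\le j<k}\varepsilon_j'. \tag{8}$$

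Now choose all the letters of a word independently with distribution $q$. We claim that, for each $x$, a word of level $j$ is $S_x$-bad with probability at most $64^{-N_j}$. For $j=n$ this is the hypothesis. If it holds for $j$, and $N=N_j$, then the probability at level $j+1$ is at most

$$\binom{8^N}{2N}\big(64^{-N}\big)^{2N}\le\big(8^{-N}\big)^{2N}=64^{-N_{j+1}}.$$

This proves the claim.

There are at most $2^{|B|}$ distinct sets $S_x$. Take $k\ge n$ with $2^{|B|}64^{-N_k}<1$. Then some word $W$ of level $k$ is not $S_x$-bad for any $x\in X$. By (8), $\sup_Xf(x,y_W)\le r+R_n+\eta$. Let $\eta\to0$. $\square$

THEOREM 2. *Let $X$ be a completely regular Hausdorff space. Let $f:X\times Y\to[0,1]$ be such that $U^r(y)$ is compact for all $y\in Y$ and $r>0$. Suppose that* (CLU$_\delta$) *holds for a modulus satisfying* (L). *Then there is a Radon probability $\mu$ on $X$ such that*

$$\mu\{x: f(x,y)\ge v(f)-2R_n\}\ge2^{-n}64^{-N_n}\quad\text{for all } y\in Y,\ n\ge1. \tag{9}$$

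*For this measure $(*)$ holds, with a rate of convergence depending only on $\delta$.*

PROOF. Fix $n$, and put $\rho=64^{-N_n}$ and $r=v(f)-2R_n$. We first find a Radon probability $\mu_n$ with $\mu_n(U^r(y))\ge\rho$ for all $y$. If $r\le0$, any Radon probability will do. So let $r>0$.

Let $B\subset Y$ be finite and nonempty. Put

$$K=\bigcup_{b\in B}U^r(b),\qquad Y_B=\Big\{y\in Y: f(x,y)\le\max_{b\in B}f(x,b)\text{ for all }x\in X\Big\}.$$

The set $K$ is compact, and it is nonempty because $r<v(f)$. In (CLU$_\delta$), inequality (A) holds on all of $X$. Hence the restriction of $f$ to $K\times Y_B$ is $\delta$-upward on $Y_B$. For $y\in Y_B$ we have $f(\cdot,y)<r$ outside $K$, so

$$\inf_{Y_B}\sup_K f(x,y)\ge v(f)>r+R_n.$$

By Theorem 1, for every probability $q$ on $B$ there is $x\in K$ with $q\{b: x\in U^r(b)\}>\rho$. The matrix $\big(1_{U^r(b)}(x)\big)_{x\in K,\,b\in B}$ has finitely many distinct rows. Von Neumann's minimax theorem for matrices [11] therefore gives a finitely supported probability on $X$ that assigns mass at least $\rho$ to each $U^r(b)$, $b\in B$.

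Let $\widehat X$ be the Stone–Čech compactification of $X$. Each $U^r(y)$ is closed in $\widehat X$. So the sets $\{\nu:\nu(U^r(y))\ge\rho\}$ are closed in the weak\* compact space of Radon probabilities on $\widehat X$. We have just shown that they have the finite intersection property. Let $\nu$ belong to all of them.

Choose a $\sigma$-compact set $C\subset X$ of largest $\nu$-measure. Then $\nu(U^r(y)\setminus C)=0$ for every $y$, and $\nu(C)\ge\rho$. The normalized restriction of $\nu$ to $C$ is the required $\mu_n$.

The measure $\mu=\sum_{n\ge1}2^{-n}\mu_n$ satisfies (9). Consequently

$$\big(2^{-n}64^{-N_n}\big)^{1/p}\big(v(f)-2R_n\big)\le\inf_Y\|f(\cdot,y)\|_{L^p(\mu)}\le v(f)$$

for all $n\ge1$ and $p\ge1$. Since $R_n\to0$ by Lemma 1, the last assertion follows. $\square$

The next statement is a nonlinear relative of the sup–limsup inequality of Simons [12], with a density bound.

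COROLLARY 1. *Assume the hypotheses of Theorem 2. For each $\eta>0$ there is $\rho>0$, depending only on $\delta$ and $\eta$, with the following property. For every sequence $(y_k)$ in $Y$ there is $x\in X$ such that $\{k: f(x,y_k)\ge v(f)-\eta\}$ has upper density at least $\rho$.*

PROOF. Choose $n$ with $2R_n\le\eta$, and put $\rho=2^{-n}64^{-N_n}$. Let $u_l$ be the average of the indicators of $U^{v(f)-\eta}(y_k)$ over $1\le k\le l$. By (9), $\int u_l\,d\mu\ge\rho$. Fatou's lemma, applied to $1-u_l$, gives $\int\limsup_l u_l\,d\mu\ge\rho$. Hence $\limsup_l u_l(x)\ge\rho$ for some $x$. $\square$

THEOREM 3. *Let $\delta$ be any modulus. Let $n\ge3$, and let $c>0$ satisfy*

$$c\le1-\varepsilon_{n+1}\qquad\text{and}\qquad c<\frac{R_{n+1}}9-\frac2{N_n}.$$

*Then there are a finite set $X$, a compact metric space $Y$ and a continuous function $f:X\times Y\to[0,1]$, $\delta$-upward on $Y$, such that*

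$$v(f)\ge c\qquad\text{and}\qquad w(f)\le2^{1-N_n/8}.$$

*Moreover, for every probability $\mu$ on $X$ there is $y\in Y$ with $\mu\{x: f(x,y)>0\}\le2^{1-N_n/8}$.*

PROOF. For $j\ge n$ put $T_j=N_j/8$. These are integers, $T_j\ge32$, and $T_{j+1}=8T_j^2$. Take $\beta=2^{-T_n}$ in Section 2. Define

$$d_j=\begin{cases}\varepsilon_{j+1}/9&\text{if }\varepsilon_{j+1}/9\ge1/N_j,\\ 0&\text{otherwise,}\end{cases}\qquad h_k=\sum_{n\le j<k}d_j.$$

Since $d_j\ge\varepsilon_{j+1}/9-1/N_j$ and $\sum_{j\ge n}1/N_j\le2/N_n$, there is a least $k$ with $h_k\ge c$.

We prove $Q(h_j,T_j)$ for $n\le j\le k$. It holds for $j=n$ by the choice of $\beta$. Suppose it holds for some $j<k$. If $d_j=0$, then $Q(h_{j+1},T_{j+1})$ is a weaker assertion. If $d_j>0$, then $h_j+2d_j<c+\varepsilon_{n+1}\le1$. Also $2d_j\le1/4$ and $8d_j<\varepsilon_{j+1}$. By Lemma 3 and (1),

$$2(T_j+2)\,g(2d_j)\le N_j\,\delta(8d_j)<\frac{N_j}{N_{j+1}}=\frac1{N_j}\le d_j.$$

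So Lemma 4 gives $Q(h_{j+1},T_{j+1})$.

By $Q(h_k,T_k)$ and (2), the function $Z$ at the root of any formula satisfies

$$P(Z\ge c)\ge2^{-T_k}. \tag{10}$$

This bound depends neither on the formula nor on $m$. By the weak law of large numbers, we can choose $m$ so large that

$$X=\Big\{x\in\{0,1\}^m:\sum_{i=1}^m x_i\le2\beta m\Big\}$$

has $P(X)>1-2^{-T_k}$. Then (10) shows that every root function is at least $c$ at some point of $X$.

Let $Y$ be the closure in $[0,1]^X$ of the set of restrictions of root functions, and put $f(x,y)=y(x)$. Since $X$ is finite, $Y$ is compact and metrizable, $f$ is continuous, and $v(f)\ge c$. Joining two formulas at a new root and using the continuity of $M$, we see that $M(y_1,y_2)\in Y$ whenever $y_1,y_2\in Y$. Since $g$ is nondecreasing and majorizes $\delta$, the function $f$ is $\delta$-upward on $Y$.

Finally, the $m$ coordinate functions belong to $Y$, and their average is at most $2\beta$ on $X$. Thus $w(f)\le2\beta$. Integrating this average against any probability $\mu$ on $X$, we find $i$ with $\mu\{x:x_i=1\}\le2\beta$. $\square$

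For $s>0$, let $\omega_\delta(s)$ be the supremum of $v(f)$ over all sets $X,Y$ and all functions $f:X\times Y\to[0,1]$ that are $\delta$-upward on $Y$ and satisfy $w(f)\le s$.

COROLLARY 2. *Let $\delta$ be a modulus.*

(i) *If* (L) *holds, then $\omega_\delta(s)\to0$ as $s\to0$. More precisely, for all large $n$,*

$$\frac{R_{n+2}}9-\frac2{N_{n+1}}\le\omega_\delta\big(2^{-N_n}\big)\le2R_{n-1}.$$

(ii) *If* (L) *fails, then $\omega_\delta(s)=1$ for every $s>0$.*

PROOF. (i) Let $n\ge3$ and $N=N_{n-1}$, so that $N\ge16$. Suppose $w(f)\le2^{-N^2}$, and choose $q$ with $\sum_yq(y)f(x,y)\le2^{1-N^2}$ for all $x$. Put $r=R_{n-1}$. Then $r\ge4/N$, and Markov's inequality gives

$$q\{y: f(x,y)>r\}\le N2^{-N^2}\le64^{-N}.$$

By Theorem 1, $v(f)\le2R_{n-1}$.

For the lower bound, apply Theorem 3 with $n+1$ in place of $n$. We have $2^{1-N_{n+1}/8}\le2^{-N_n}$. For large $n$, the restriction $c\le1-\varepsilon_{n+2}$ follows from $c<R_{n+2}/9$.

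(ii) By Lemma 1, every $R_n$ is infinite. Apply Theorem 3 with $c=1-\varepsilon_{n+1}$, and let $n\to\infty$. $\square$

COROLLARY 3. *Let $\alpha>0$ and $\delta(\varepsilon)=\min\{\varepsilon/4,\ \exp(-\exp(\varepsilon^{-\alpha}))\}$. If $\alpha\ge1$, then $\omega_\delta(s)=1$ for all $s>0$. If $\alpha<1$, then for small $s$ the value $\omega_\delta(s)$ lies between two positive constant multiples, depending on $\alpha$, of*

$$\big(\log\log\log(1/s)\big)^{1-1/\alpha}.$$

PROOF. For large $n$ we have $\varepsilon_n=(n\log2+\log\log2)^{-1/\alpha}$. Thus $R_n$ is infinite if $\alpha\ge1$, and has the order $n^{1-1/\alpha}$ if $\alpha<1$. When $2^{-N_{n+1}}\le s\le2^{-N_n}$, the number $\log_2\log_2\log_2(1/s)$ lies between $n$ and $n+1$. Now use Corollary 2 and the monotonicity of $\omega_\delta$. $\square$

REMARK. The necessity of (L) has been proved for estimates that are uniform over all $\delta$-upward functions. When (L) fails, we do not know whether a single $\delta$-upward function can have $w(f)=0<v(f)$.
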